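# On the Complexity of Lower and Upper Probabilities in Credal Networks with Atomic Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cozman and Mauá showed that inference with positive assignments is polynomial in Boolean credal networks specified with conjunction and atomic negation, that is, negation applied only to root variables. We ask what happens when atomic negation is replaced by an arbitrary finite set of Boolean operators. For strong extensions, positive queries and positive evidence, we determine the complexity of lower and of upper probabilities, with and without evidence, for every such set. Five cases occur, and in two of them lower and upper probabilities fall into different classes. With atomic equivalence, upper probabilities are polynomial while lower probabilities are NP-complete. With atomic implication and no evidence, upper probabilities are $\mathsf{P^{PP}}$-complete under conjunctive truth-table reductions, while lower probabilities are $\mathsf{NP^{PP}}$-complete.

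**Keywords.** Credal networks, Propositional logic, Complexity, Constraint languages, Submodularity.

## 1 Introduction

Inference in credal networks is $\mathsf{NP^{PP}}$-complete [7]. One way to lower this cost is to restrict the language in which networks are written. Cozman and Mauá [4] found a tractable language: conjunction may be used freely, negation may be applied only to root variables, and queries and evidence must be positive. They considered other polynomial languages unlikely. They also suggested that a language without full negation might make lower probabilities harder than upper probabilities.

In this paper we ask which operators can take the place of atomic negation. The answer is a complete classification, and it bears on both remarks. Adding atomic equivalence keeps upper probabilities polynomial and, unless $\mathsf{P}=\mathsf{NP}$, nothing more expressive does. The same addition makes lower probabilities NP-complete. Atomic implication produces a second such gap, higher up. To our knowledge these are the first specification languages for which a gap has been established.

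Our classes of operators come from work on counting constraint satisfaction [2, 5, 8]. That work concerns a single sum with given weights, so it does not distinguish maximizing the sum from minimizing it.

Section 2 fixes the setting and Section 3 states the classification. Sections 4 to 6 prove it.

## 2 Credal networks with atomic operators

We use the framework of [4]. All variables are Boolean. A variable is either a *root*, with an assessment $\mathbb{P}(X=1)\in[\alpha,\beta]$, or is defined by an equivalence $X\Leftrightarrow F$, where $F$ is a formula in other variables. Definitions are acyclic. Endpoints are rationals in $[0,1]$, written in binary.

A *vertex* is a distribution obtained by choosing one endpoint per root and making the roots independent. The strong extension is the convex hull of the vertices. Conditioning is regular, so $\overline{\mathbb{P}}(Q|\mathbf{E})$ and $\underline{\mathbb{P}}(Q|\mathbf{E})$ are the maximum and minimum of $\mathbb{P}(Q|\mathbf{E})$ over vertices with $\mathbb{P}(\mathbf{E})>0$.

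Fix a finite set $\Gamma$ of Boolean functions of positive arity, called *operators*. A formula of $\mathsf{Prop}(\wedge,(\Gamma))$ is a conjunction of variables and of expressions $f(Y_1,\dots,Y_k)$, where $f\in\Gamma$ and the $Y_i$ are roots, not necessarily distinct. Operators cannot be nested. The tractable language of [4] has $\Gamma=\{\neg\}$.

The query $Q$ sets one variable to true, and the evidence $\mathbf{E}$ sets several variables to true. Given a network in this language, $Q$, $\mathbf{E}$ and a rational $\gamma$, we consider two problems:

- $\mathsf{UP}(\Gamma)$: is $\overline{\mathbb{P}}(Q|\mathbf{E})>\gamma$?
- $\mathsf{LOW}(\Gamma)$: is $\underline{\mathbb{P}}(Q|\mathbf{E})<\gamma$?

The answer is NO if no vertex gives $\mathbf{E}$ positive probability. We write $\mathsf{UP}_0$ and $\mathsf{LOW}_0$ for the problems without evidence. All four lie in $\mathsf{NP^{PP}}$: guess a vertex and test the sign of $\mathbb{P}(Q\wedge\mathbf{E})-\gamma\,\mathbb{P}(\mathbf{E})$.

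A *$\Gamma$-formula* is a conjunction of roots and of operators applied to roots. Unfolding definitions and deleting repeated conjuncts turns $Q$ and $\mathbf{E}$ into $\Gamma$-formulas in polynomial time. Conversely, any $\Gamma$-formula can define a node. So we treat $Q$ and $\mathbf{E}$ as $\Gamma$-formulas. The constants 0 and 1 are available, as roots with those probabilities.

For a circuit $C(x,z)$ with $z\in\{0,1\}^m$ and $m\ge1$, let $\#C(x)$ count the $z$ with $C(x,z)=1$. Deciding whether $\#C(x)>2^{m-1}$ for some $x$ is the $\mathsf{NP^{PP}}$-complete problem E-MAJSAT [13]. Without $x$, it is the PP-complete problem MAJSAT. Negating $C$ shows that the same holds with $<$ in place of $>$.

A *conjunctive truth-table reduction* computes a list of instances in polynomial time, and accepts exactly when all of them are YES instances. Reductions are many-one unless stated otherwise.

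## 3 A classification

An operator is a *term* if it is a conjunction of literals. It is

- *equivalential* if it is a conjunction of literals and formulas $x\Leftrightarrow y$, $x\Leftrightarrow\neg y$;
- *implicative* if it is a conjunction of literals and formulas $x\to y$;
- *positive* if it is a conjunction of literals and positive clauses;
- *negative* if it is a conjunction of literals and negative clauses.

We apply these adjectives to $\Gamma$ when they apply to all its members.

**Theorem 1** *For every finite $\Gamma$, the first line that applies in the following table gives the complexity of the four problems. Each entry other than $\mathsf{P}$ asserts completeness. The starred entry is under conjunctive truth-table reductions, and the others are under many-one reductions.*

| $\Gamma$ | Example | $\mathsf{UP}_0$ | $\mathsf{LOW}_0$ | $\mathsf{UP}$ | $\mathsf{LOW}$ |
|---|---|---|---|---|---|
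| terms | $\{\neg\}$ | $\mathsf{P}$ | $\mathsf{P}$ | $\mathsf{P}$ | $\mathsf{P}$ |
| equivalential | $\{\neg,\Leftrightarrow\}$ | $\mathsf{P}$ | $\mathsf{NP}$ | $\mathsf{P}$ | $\mathsf{NP}$ |
| positive, or negative | $\{\vee\}$ | $\mathsf{PP}$ | $\mathsf{PP}$ | $\mathsf{NP^{PP}}$ | $\mathsf{NP^{PP}}$ |
| implicative | $\{\to\}$ | $\mathsf{P^{PP}}$ (∗) | $\mathsf{NP^{PP}}$ | $\mathsf{NP^{PP}}$ | $\mathsf{NP^{PP}}$ |
| any other | $\{\vee,\Leftrightarrow\}$ | $\mathsf{NP^{PP}}$ | $\mathsf{NP^{PP}}$ | $\mathsf{NP^{PP}}$ | $\mathsf{NP^{PP}}$ |

The first line is essentially [4, Theorem 1]. As PP is closed under truth-table reductions [10], the starred problems are not in PP unless $\mathsf{PP}=\mathsf{P^{PP}}$. They are not $\mathsf{NP^{PP}}$-hard unless $\mathsf{P^{PP}}=\mathsf{NP^{PP}}$.

We use some standard facts (see [6, 8]). Let $R$ be the set of tuples satisfying an operator. Call a coordinate *free* if it takes both values in $R$.

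- The operator is implicative iff $R$ is closed under coordinatewise $\wedge$ and $\vee$.
- It is equivalential iff $R$ is closed under ternary majority and under $r\oplus s\oplus t$.
- It is positive iff $R$ is closed under raising a free coordinate to 1. Negative operators are dual.

Consequently, a positive or negative operator that is also equivalential or implicative is a term. So in the third line of the table $\Gamma$ is not implicative, and in the fourth it is neither positive nor negative.

## 4 Atomic equivalence

Suppose $Q$ says that $n$ roots all agree. Its probability is

$$\prod_{j=1}^n q_j+\prod_{j=1}^n(1-q_j),\tag{1}$$

where $q_j$ is the probability of the $j$th root. The best choice of endpoints need not be uniform. With $q_1\in[0.8,0.9]$ and $q_2\in[0.1,0.2]$, the maximum is at $(0.8,0.2)$.

Expression (1) is a convex function of two sums of logarithms. We maximize it by the zonotope method of convex combinatorial optimization [16]. Minimizing it is a partition problem, as in the hardness proofs of Mauá et al. [14].

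**Theorem 2** *Let $\Gamma$ be equivalential. Then upper probabilities can be computed in polynomial time. If $\Gamma$ consists of terms, so can lower probabilities. Otherwise $\mathsf{LOW}_0(\Gamma)$ and $\mathsf{LOW}(\Gamma)$ are NP-complete.*

*Proof.* We first remove the evidence. The equivalences in $\mathbf{E}$ split the roots into connected components, or *clusters*. Each cluster has at most two configurations compatible with $\mathbf{E}$. Discard those of zero upper probability. If a cluster has none left, $\mathbf{E}$ is impossible. If it has one left, its roots become constants.

Otherwise the cluster has two complementary configurations, with probabilities $a$ and $b$. Given $\mathbf{E}$, the first has probability $q=a/(a+b)$. Pushing every root towards that configuration maximizes $a$ and minimizes $b$, so it maximizes $q$. The opposite choice minimizes $q$.

Clusters are independent given $\mathbf{E}$, and $\mathbb{P}(Q|\mathbf{E})$ is multilinear in their values $q$. We may therefore treat clusters as roots, with the intervals just computed and no evidence.

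The rewritten query is again a conjunction of literals and equivalences, so its probability factors over its own components. A component with at most one satisfying configuration contributes zero or a product of probabilities of literals, whose extremes are immediate. A component with two contributes (1), after complementing some roots. For terms, all components have one root and (1) equals 1, which settles that case.

To maximize (1), let $D$ be the product of the denominators of all endpoints. Values at vertices are multiples of $1/D$. Put $\delta=1/(5nD)$. For each endpoint $c$ of the $j$th interval, compute rationals $u_j(c),v_j(c)\le0$ whose exponentials are within $\delta$ of $c$ and $1-c$, respectively. At every vertex, (1) is within $2n\delta$ of $e^U+e^V$, where $(U,V)$ is the sum of the chosen points $(u_j,v_j)$. Since $4n\delta<1/D$, a vertex maximizing $e^U+e^V$ also maximizes (1).

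The convex hull of the points $(U,V)$ is a Minkowski sum of $n$ segments in the plane. It has at most $2n$ corners, which we list, together with their choices of endpoints, by sorting the segments by slope. The convex function $e^U+e^V$ attains its maximum at a corner. So it suffices to evaluate (1) exactly at these choices.

The same factorization evaluates any given vertex in polynomial time, so $\mathsf{LOW}(\Gamma)$ is in NP.

For hardness, take an operator that is not a term. It has a class of at least two free coordinates tied by equivalences. Fixing the other coordinates and identifying variables gives $x\Leftrightarrow y$ or $x\Leftrightarrow\neg y$.

We reduce from PRODUCT PARTITION, which is NP-complete [15]: given positive integers $a_1,\dots,a_n$, is there a set $S$ with $\prod_{j\in S}a_j=\prod_{j\notin S}a_j$? We may assume that $n\ge2$ and that $A=\prod_ja_j$ is a square. Give $X_j$ the interval $[1/(1+a_j),\,a_j/(1+a_j)]$, which is invariant under complementation. Let $Q$ link each $X_j$ to $X_{j+1}$ by the available equivalence. The values of $\mathbb{P}(Q)$ at vertices are

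$$\Big(\prod_{j\in S}a_j+\prod_{j\notin S}a_j\Big)\Big/\prod_j(1+a_j).$$

The numerator is an integer at least $2\sqrt A$, with equality exactly when $S$ is a solution. Take $\gamma=(2\sqrt A+1)/\prod_j(1+a_j)$. □

## 5 Operators that simulate circuits

A *gadget* with inputs $x$ is an expression

$$F(x)=c\prod_i\mu_i^{x_i}\sum_z\varphi(x,z)\prod_j\lambda_j^{z_j},$$

where $\varphi$ is a $\Gamma$-formula, possibly with constants, and $c$ and the *weights* $\mu_i,\lambda_j$ are positive rationals. Gadgets are closed under products, under fixing an input, and under summing out an input. A gadget is *plain* if every $\mu_i$ is 1.

A plain gadget yields a network. Give $z_j$ the probability $\lambda_j/(1+\lambda_j)$ and give $x_i$ the interval $[0,1]$. Vertices correspond to assignments $x$, and $\mathbb{P}(\varphi)=F(x)/\kappa$ with $\kappa=c\prod_j(1+\lambda_j)$. Thus $\mathsf{UP}_0$ compares $\max F$ with a threshold, and $\mathsf{LOW}_0$ does the same for $\min F$. Every construction below takes polynomial time, and in particular produces numbers of polynomial length.

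**Lemma 1** *If $\Gamma$ is neither positive nor negative, every gadget can be made plain.*

*Proof.* It suffices to build a plain gadget for $\mu^x$. Up to the order of arguments, there are $f,f'\in\Gamma$, each with a free first coordinate, and tuples $t,t'$ such that

$$f(0,t)=1,\quad f(1,t)=0,\quad f'(1,t')=1,\quad f'(0,t')=0.$$

Take $\varphi=f(x,z)\wedge f'(x,z')$, and give $(z,z')$ a vector $p$ of probabilities in $(0,1)$. Both $\mathbb{P}(\varphi|x=1)$ and $\mathbb{P}(\varphi|x=0)$ are positive. Let $\rho(p)$ be their ratio.

If $z'$ is uniform and each coordinate of $z$ differs from $t$ with probability $\delta$, then $\rho=O(\delta)$. The symmetric choice gives $\rho=\Omega(1/\delta)$. We can thus compute $p,p'$ with $\rho(p)\le\mu\le\rho(p')$. Move from $p$ to $p'$ one coordinate at a time. On some step $\rho$ attains $\mu$. There the equation $\rho=\mu$ is linear in the moving coordinate, so we can solve it in rationals. □

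The next lemma is a version of the universality theorem of Bulatov et al. [2, Theorem 16]. We give a direct proof.

**Lemma 2** *Let $\Gamma$ be neither equivalential nor implicative. Given a circuit $C(x,z)$ and $\delta\in(0,1)$, one can build a gadget $W(x,o)$ that is everywhere within $\delta$ of the number of $z$ with $C(x,z)=o$.*

*Proof.* Take an operator with satisfying tuples $s,t$ such that $s\wedge t$ or $s\vee t$ is not satisfying. Put constants where $s$ and $t$ agree, $x$ where $s_i>t_i$, and $y$ where $s_i<t_i$. The result is $x\vee y$, or $\neg x\vee\neg y$, or $x\Leftrightarrow\neg y$.

In the last case, auxiliary variables let us negate arguments. Take an operator with satisfying tuples $r,s,t$ whose majority or sum modulo 2 is not satisfying. Substitute constants and literals in $x,y,w$ so that $r,s,t$ become $000,101,011$. The resulting function $h(x,y,w)$ holds at these three points, and fails at $001$ or at $110$.

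If $h$ has exactly three satisfying points on some face of the cube, negating arguments gives $\neg x\vee\neg y$. Otherwise, the faces $y=0$ and $x=0$ show that $h(100)=h(001)=h(010)$. This value is 0, for otherwise the face $w=0$ forces $h(110)=1$ as well. Hence, for $\varepsilon<1$, the gadget $\sum_wh(x,y,w)\varepsilon^{x+y-w}$ is at most $2\varepsilon$ at $(1,1)$ and equals 1 elsewhere.

So we have either $x\vee y$, or a gadget $N(x,y)$ that equals 1 except at $(1,1)$, where it is as small as we wish.

Suppose we have $N$. We may assume that the output wire of $C$ is not an input. Form a graph with two adjacent nodes $\omega^0,\omega^1$ for each wire $\omega$. For each gate, add a clique with one node per row of its truth table, and join each row to the wire nodes that contradict it. The $v$ nodes are partitioned into $k$ cliques, and independent sets of size $k$ correspond bijectively to pairs $(x,z)$.

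Give each node a variable of weight $\lambda=2^v/\delta$. Place $N$ on each edge, with $N(1,1)\le\lambda^{-v-1}$, and multiply by $\lambda^{-k}$. Independent sets of size $k$ have weight 1, and every other set has weight at most $1/\lambda$. Keep as inputs the variables of the nodes $\omega^1$ for the wires $x_i$ and the output. Sum out the rest.

If we have $x\vee y$ instead, let value 0 mean that a node is selected, and keep the corresponding nodes $\omega^0$ as inputs. □

**Theorem 3** *The third and fifth lines of Theorem 1 hold.*

*Proof.* Lemma 2 applies in both lines. Apply it to an E-MAJSAT circuit, with $\delta=1/8$.

With evidence, let $\mathbf{E}$ be the formula of $W$ and let $Q$ be $o$. Give $o$ the probability corresponding to its weight, and give each $x_i$ the interval $[0,1]$. The weights of the $x_i$ cancel in conditional probabilities, so at the vertex $x$,

$$\mathbb{P}(Q|\mathbf{E})=\frac{W(x,1)}{W(x,0)+W(x,1)}.$$

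This is within $2^{-m}/4$ of $2^{-m}\#C(x)$. The thresholds $1/2\pm2^{-m-1}$ show that $\mathsf{UP}$ and $\mathsf{LOW}$ are $\mathsf{NP^{PP}}$-hard.

Without evidence, compare $W(x,1)$ with $2^{m-1}\pm1/2$. In the fifth line, Lemma 1 makes this gadget plain, and we get $\mathsf{NP^{PP}}$-hardness. In the third line, take $C$ without $x$. A gadget without inputs is plain, so we get PP-hardness.

Finally, let $\Gamma$ be positive. Then $Q$ is a conjunction of negative literals and positive clauses. Delete from the clauses all roots that occur in negative literals. Now $\mathbb{P}(Q)$ is nonincreasing in the probabilities of those roots and nondecreasing in all others. Both extremes are attained at known vertices, so $\mathsf{UP}_0$ and $\mathsf{LOW}_0$ are in PP. The negative case is dual. □

## 6 Atomic implication

Throughout this section $\Gamma$ is implicative and not equivalential. By Lemma 1, all gadgets can be made plain.

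We can express $x\to y$. Indeed, take an operator that is not equivalential. Its satisfying tuples form a lattice that is not a Boolean algebra, so for some satisfying tuple $t$, complementing all free coordinates gives an unsatisfying tuple. Put $y$ in the free coordinates where $t_i=1$, put $x$ in the other free coordinates, and put constants elsewhere.

For $c\ge0$, we then have a gadget for

$$1+c\,v_1\cdots v_k.\tag{2}$$

When $c>0$, take an auxiliary variable of weight $c$ that implies each $v_i$.

### 6.1 Counting with implications

Implications cannot simulate circuits as in Lemma 2, because their gadgets are log-supermodular [2]. We show that they can do so on inputs with a fixed number of ones, up to a known additive constant.

A *counting function* is a difference $g=\#C_+-\#C_-$, presented by the two circuits. These functions include integer functions computed by circuits. They are closed under sums, products and summation over variables, with polynomial growth in size [9]. We write $|y|$ for the number of ones in $y$.

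**Lemma 3** *Given a counting function $g$ on $\{0,1\}^n$ and $0\le k\le n$, one can build a gadget $G(s,y)$ and positive rationals $K,L$ such that $G(0,y)=1$ and $0\le G(1,y)\le L$ for all $y$, and*

$$G(1,y)=K+g(y)\quad\text{whenever }|y|=k.$$

*Proof.* Call a function *basic* if it has the form $P(w)=\sum_z\psi(w,z)\prod_j\lambda_j^{z_j}$, where $\psi$ is a conjunction of literals and implications.

*Step 1: every counting function is a rational combination of polynomially many basic functions.* This is an interpolation argument in the manner of Provan and Ball [17].

Take a circuit, and include in $z$ a variable for each gate. Count the violated constraints among the gate equations and the requirement that the output be 1. This count is an integer polynomial $H_+-H_-$, where each of $H_\pm$ is a sum of at most $M$ monomials, with repetitions, and $M$ is polynomially bounded.

By (2), $\sum_za^{H_+}b^{H_-}$ is basic for $a,b\in\{1,\dots,M+1\}$. Vandermonde matrices are invertible, so the indicator of $i=j$ on $\{0,\dots,M\}^2$ is a rational combination of the functions $a^ib^j$. This proves the claim.

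*Step 2: the coefficients can be made positive by adding a known constant.* If $\psi=\psi_1\wedge\dots\wedge\psi_r$, then

$$1-\psi=\sum_{l=1}^r\psi_1\cdots\psi_{l-1}(1-\psi_l).$$

The negation of a literal or an implication is a conjunction of literals. So $\prod_j(1+\lambda_j)-P$ is a sum of basic functions, and we can eliminate each negative coefficient.

Apply both steps to

$$g'(w)=\sum_yg(y)\prod_iA(w_i,y_i),\qquad A=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},$$

where $A$ is the inverse of the matrix with entries $1+wy$. Adding a further 1, we obtain $K'+g'=\sum_{j=1}^Jc_jP_j$, with $K'>0$ and all $c_j>0$. Put $Z_j(y)=\sum_wP_j(w)\prod_i(1+w_iy_i)$. For $|y|=k$,

$$\sum_jc_jZ_j(y)=K+g(y),\qquad K=K'\,2^{n-k}3^k.\tag{3}$$

*Step 3: the sum (3) is one gadget.* Give each $P_j$ its own copy $V_j$ of the variables $(w,z)$, with the implications and weights of $P_j$. Introduce $h_0,\dots,h_J$, with $h_0=s$ and $h_J=0$. For each $j\ge1$, do the following:

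- Impose $h_j\to h_{j-1}$, and impose $h_j\to v$ and $v\to h_{j-1}$ for all $v\in V_j$.
- Replace a literal $v$ of $P_j$ by $h_{j-1}\to v$, and a literal $\neg v$ by $v\to h_j$.
- Multiply by $\prod_i(1+w_iy_i)$, using the copy of $w$ in $V_j$.

If $s=0$, all these variables are 0 and the value is 1. If $s=1$, let $h_j$ be the first zero. Then $V_1,\dots,V_{j-1}$ are all ones, the later copies are all zeros, and $V_j$ ranges over the solutions of the formula of $P_j$. This case contributes

$$\theta_j\,\Lambda_j\,2^{(j-1)|y|}\,Z_j(y),$$

where $\theta_j$ is the product of the weights of $h_0,\dots,h_{j-1}$, and $\Lambda_j$ is the product of the weights in the earlier copies. Choose the weights of the $h_j$ successively so that $\theta_j\Lambda_j2^{(j-1)k}=c_j$. This gives (3) when $|y|=k$. For $L$, take the total weight with all constraints dropped. □

Let $e$ be a variable or the constant 1. Giving $s$ an extra weight $\eta>0$, imposing $s\to e$ and summing out $s$ gives a gadget for

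$$1+\eta\,e\,G(1,y).\tag{4}$$

**Theorem 4** *If $\Gamma$ is implicative and not equivalential, then $\mathsf{LOW}_0(\Gamma)$, $\mathsf{LOW}(\Gamma)$ and $\mathsf{UP}(\Gamma)$ are $\mathsf{NP^{PP}}$-complete.*

*Proof.* Take an E-MAJSAT circuit with $x\in\{0,1\}^n$. Apply Lemma 3 to $y=(x,x')$, with $g(y)=\#C(x)$ and $k=n$. The gadget $F=1+G(1,y)$ lies between 1 and $1+L$. It equals $1+K+\#C(x)$ when $x'$ is the complement of $x$. Put $\Lambda=2+L$ and

$$H(y)=\prod_i\Lambda^{1-x_i-x_i'+2x_ix_i'}.$$

This is a gadget by (2). It equals 1 when $x'$ is the complement of $x$, and is at least $\Lambda$ otherwise. Therefore

$$\min_yFH=1+K+\min_x\#C(x),\qquad\max_yF/H=1+K+\max_x\#C(x).$$

The first identity proves hardness of $\mathsf{LOW}_0$, and hence of $\mathsf{LOW}$.

For the second, we divide by conditioning. Take fresh roots $a_i$ of probability $1-\Lambda^{-2}$, and let $\mathbf{E}$ be the conjunction of all $a_i\to x_i$ and $a_i\to x_i'$. At each vertex, $\mathbf{E}$ has positive probability. Given $\mathbf{E}$, all $a_i$ are 0 with probability $\prod_i\Lambda^{-2x_ix_i'}$.

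Let $Q$ be the conjunction of all $a_i\to0$ with the formula of a plain gadget for $F\prod_i\Lambda^{x_i+x_i'-1}$. Then $\mathbb{P}(Q|\mathbf{E})$ is a known multiple of $F/H$. □

### 6.2 Upper probabilities without evidence

A nonnegative function $F$ on the Boolean cube is *log-supermodular* if $F(s)F(t)\le F(s\wedge t)F(s\vee t)$. This property is preserved by products and by summing out a variable ([1]; see [2, Lemma 6]). A rational submodular function can be minimized in polynomial time, given an evaluation oracle and a bound on the length of its values [12].

**Theorem 5** *If $\Gamma$ is implicative, then $\mathsf{UP}_0(\Gamma)$ is in $\mathsf{P^{PP}}$.*

*Proof.* Index the vertices by $s\in\{0,1\}^n$, with $s_i=1$ selecting the upper endpoint. Let $F(s)$ be the probability of $Q$. Its values are multiples of $1/D$, with $D$ the product of the denominators of the endpoints. Fix $0<\delta<1/((3+n^2)D)$.

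Write $Q$ as a conjunction of $r$ literals and implications, and replace the indicator $\psi$ of each by $\delta+(1-\delta)\psi$. The expectation $F_\delta(s)$ of the product satisfies $\delta^r\le F_\delta\le1$ and $0\le F_\delta-F\le\delta$.

Each new factor is log-supermodular. So is the probability that root $i$ has value $\omega_i$, viewed as a function of $(s_i,\omega_i)$, because $\alpha(1-\beta)\le(1-\alpha)\beta$. Hence $-\log F_\delta$ is submodular.

With a PP oracle we compute $F_\delta(s)$ exactly, and from it a rational $f(s)$ within $\delta$ of $-\log F_\delta(s)$. Rounding changes each mixed second difference by at most $4\delta$. The mixed second differences of $|s|(n-|s|)$ equal $-2$. So

$$f(s)+2\delta\,|s|\,(n-|s|)$$

is submodular, and we find a minimizer $s^*$. Then $-\log F_\delta(s^*)$ is within $(2+n^2/2)\delta$ of its minimum. Consequently $F(s^*)\ge\max F-(3+n^2/2)\delta>\max F-1/D$, so $s^*$ is optimal. Compare $F(s^*)$ with $\gamma$. □

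To show that the adaptive oracle calls are needed, we make the maximizing vertex write down successive oracle answers. The difficulty is that the optimal *value* must remain predictable although the answers are unknown. The next lemma supplies a function that extracts the digits of a number and has maximum exactly zero. It was suggested by Carstensen's parametric cut problems with exponentially many breakpoints [3]. Storing each bit together with its complement is a device of Goldschlager [11].

For digit vectors $u,v\in\{0,\dots,B-1\}^m$, indexed from 0, put $U=\sum_iB^iu_i$ and $V=\sum_iB^iv_i$. Define

$$\Phi(u,v,g)=-2(U-g)(V-g)-\sum_iB^{2i}(u_i-v_i)^2.$$

If $d$ is the base-$B$ digit vector of an integer $0\le g<B^m$, then $\Phi(d,d,g)=0$.

**Lemma 4** *Let $B=b^2$ with integer $b\ge10$. If every digit of $d$ lies in $[4b,B-1-4b]$, then $\Phi(u,v,g)\le-1$ unless $u=v=d$.*

*Proof.* Put $p_i=u_i-d_i$ and $q_i=d_i-v_i$, so that

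$$\Phi=2\Big(\sum_iB^ip_i\Big)\Big(\sum_iB^iq_i\Big)-\sum_iB^{2i}(p_i+q_i)^2.$$

Let $k$ be the largest index with $(p_k,q_k)\ne(0,0)$. Write

$$p=p_k,\qquad p'=p_{k-1}/B,\qquad p''=\sum_{i\le k-2}B^{i-k}p_i,$$

with missing digits taken as zero, and define $q,q',q''$ likewise. Then $|p'|,|q'|\le1-4/b$ and $|p''|,|q''|\le1/B$. Dropping the squares with $i\le k-2$ and expanding gives

$$B^{-2k}\Phi\le-(p-q')^2-(q-p')^2+2p''(q+q'+q'')+2q''(p+p').$$

Let $M=\max(|p|,|q|)\ge1$. One of the two squares is at least $(M-1+4/b)^2\ge16M^2/B$. The last two terms total at most $4(M+1)/B\le8M/B$. So the integer $\Phi$ is negative. □

**Theorem 6** *If $\Gamma$ is implicative and not equivalential, then $\mathsf{UP}_0(\Gamma)$ is $\mathsf{P^{PP}}$-hard under conjunctive truth-table reductions.*

*Proof.* As $\mathsf{P^{PP}}=\mathsf{P^{\#P}}$, take a clocked polynomial-time machine with a #P oracle, and fix its input. We may assume that it asks exactly $r\ge1$ queries, whose answers $a_1,\dots,a_r$ are smaller than $2^{m-1}$. Here $r$ and $m$ are known and polynomially bounded. Put $b=10mr$ and $B=b^2$.

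*Shifts.* For $t\in\{0,\dots,B-2\}$, let $\sigma_t=t(1+B+\dots+B^{m-1})$. Each $a_\ell+\sigma_t$ is smaller than $B^m$. Call $t$ *good* if all $mr$ digits of these numbers lie in $[4b,B-1-4b]$.

Modulo $B$, each digit is the sum of $t$, a fixed digit, and a carry of 0 or 1. So each digit excludes at most $8b+1$ values of $t$. Since $mr(8b+1)<B-1$, some $t$ is good. We build one instance for every $t$.

*Inputs.* For each *level* $\ell=1,\dots,r$, take digit vectors $u^\ell,v^\ell$. Encode each digit by the bits $[u_i\ge k]$ or $[v_i<k]$, respectively, for $1\le k<B$. Implications between consecutive bits force valid encodings. A level with $u=v$ has exactly $m(B-1)$ ones.

Run the machine with $U^1-\sigma_t,U^2-\sigma_t,\dots$ as its answers, using default values when the run is ill-formed. Let $g_\ell$ be $\sigma_t$ plus the true answer to the $\ell$th query of this run. Let $g_{r+1}$ be 1 if the run accepts and 0 otherwise. Each $g_\ell$ is a counting function of the bits of the earlier levels.

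Call an assignment *honest* if $u^\ell=v^\ell$ is the digit vector of $a_\ell+\sigma_t$ for every $\ell$.

*Objective.* Expanding $\Phi$ cancels the products $u_iv_i$:

$$\Phi=-2\sum_{i\ne j}B^{i+j}u_iv_j-\sum_iB^{2i}(u_i^2+v_i^2)+2g(U+V)-2g^2.$$

On valid encodings, $u_i$, $v_i$ and their squares are affine in the bits, and $v_j=B-1-\sum_k[v_j<k]$. So $\Phi(u^\ell,v^\ell,g_\ell)$ is a sum of polynomially many summands of three kinds:

1. $c\,e$, with $c$ of either sign;
2. $c\,e\,e'$, with $c\ge0$;
3. $e\,\tilde g$, with $\tilde g$ a counting function of the earlier levels.

Here $e,e'$ are bits of level $\ell$ or the constant 1.

Replace each $e\tilde g$ by $eG(1,y)-Ke$, using Lemma 3 with $k=(\ell-1)m(B-1)$. Call the result $\Psi_\ell$. It equals $\Phi(u^\ell,v^\ell,g_\ell)$ whenever $u=v$ on all earlier levels. Obtain $\Psi_{r+1}$ from $g_{r+1}$ in the same way.

Compute $T\ge1$ bounding, on every assignment, the sum of the absolute values of all summands of all $\Psi_\ell$. Put

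$$\varepsilon=\frac1{2T},\qquad\Psi=\sum_{\ell=1}^{r+1}\varepsilon^\ell\Psi_\ell.$$

For every $t$, the honest assignment has $\Psi=\varepsilon^{r+1}$ if the machine accepts, and $\Psi=0$ otherwise. Now suppose $t$ is good, and a valid assignment first departs from the honest one at level $\ell$. The earlier levels contribute zero and $g_\ell=a_\ell+\sigma_t$. By Lemma 4,

$$\Psi\le-\varepsilon^\ell+\varepsilon^{\ell+1}T<0.$$

*Network.* Put $\eta=\varepsilon^{r+1}/(4T^2)$. For each summand $\tau$ of $\Psi$, the function $1+\eta\tau$ is a gadget. It is a positive constant, a weight, an instance of (2), or an instance of (4).

Let $F$ be the product of these gadgets and of the implications that force valid encodings. On invalid encodings $F=0$. On valid ones, since $\eta T<1$,

$$|F-1-\eta\Psi|\le e^{\eta T}-1-\eta T\le(\eta T)^2=\eta\varepsilon^{r+1}/4.$$

Ask whether $\max F>1+\eta\varepsilon^{r+1}/2$. If the machine accepts, the answer is YES for every $t$. If it rejects, the answer is NO for every good $t$. □

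Theorems 2 to 6 together prove Theorem 1.

## 7 Conclusion

We have classified the languages obtained by adding atomic operators to conjunction, for strong extensions with positive queries and evidence. Unless $\mathsf{P}=\mathsf{NP}$, upper probabilities are polynomial exactly for equivalential operators, and lower probabilities exactly for terms. So atomic negation is as far as one can go for lower probabilities, while upper probabilities allow one more step. With implications, upper probabilities without evidence stop at $\mathsf{P^{PP}}$, whereas either conditioning or minimizing restores the full complexity of credal inference.

Several questions remain. Theorem 6 uses polynomially many instances because a good shift is not known in advance, and we do not know whether one instance suffices. Our reductions also use extreme probabilities and rationals of growing length. It would be useful to know how the table changes when assessments come from a fixed finite list, as they do for the data complexity of relational networks.
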